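\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noend]{algorithmic}
\usepackage{algorithm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\epsilon}
\newcommand{\X}{\mathcal{X}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\wkl}{\mathtt{WkL}}
\newcommand{\boost}{\mathtt{TwoScoreBoost}}
\newcommand{\filt}{\mathtt{Filter}}
\newcommand{\gethyp}{\mathtt{GetHyp}}
\DeclareMathOperator{\logit}{logit}

\title{A Simple Booster for Massart Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the Massart boosting theorem of Diakonikolas,
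Impagliazzo, Kane, Lei, Sorrell and Tzamos (COLT 2021). The theorem turns a weak learner that
has advantage $\gamma$ at all noise rates below $1/2-\alpha$ into a learner with error
$\eta(1+O(\alpha))$ at noise rate $\eta$. Our booster keeps one score for each of the two labels
and applies one update rule for a fixed number of rounds. It has no set of withheld points, no
correction step and no stopping test. The analysis combines a potential that is linear in the
scores with a pointwise bound on their log-odds. We recover the original error, sample and time
bounds, and the number of rounds drops from $O(\log^2(1/\eta)/\gamma^2)$ to
$O(\log(1/\eta)/\gamma^2)$.
\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

A boosting algorithm~\cite{Sch90} builds an accurate classifier from a learner that does only
slightly better than guessing. It does so by moving weight toward the examples that it currently
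gets wrong. When labels are noisy, this also moves weight toward the noise, and the weak learner
may be handed a distribution on which it promises nothing. This paper concerns that difficulty in
the Massart model~\cite{MN06}, where each point has its own unknown but bounded flipping
probability.

\begin{definition}[Massart Distribution]
Let $\C$ be a nonempty class of functions $\X\to\{\pm1\}$. A distribution $D$ on
$\X\times\{\pm1\}$ is \emph{Massart} with target $f\in\C$ and noise rate $\eta<1/2$ if
$\eta(x):=\Pr_D[y\ne f(x)\mid x]\le\eta$ for all $x$. Its marginal on $\X$ is arbitrary.
\end{definition}

\paragraph{Boosting with Massart Noise.}
Diakonikolas et al.~\cite{DIKLST21} gave the first booster for this model. Its error is close to
$\eta$, which they show to be optimal for efficient black-box boosters if one-way functions exist.
Their algorithm divides the domain into safe and risky points and hides the risky ones from the
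weak learner. It then monitors the error on the hidden points, reverses its votes there when that
error is too high, and estimates a density to decide when to stop. The proof has to follow all of
these mechanisms, and a second convergence analysis is needed for the final round bound. We know
of no other proof, which prompts the question:

\begin{center}
\emph{Can a single update rule, applied to every point, boost under Massart noise?}
\end{center}

\subsection{Our Results}

We show that it can. Our weak learners are those of~\cite{DIKLST21}.

\begin{definition}[Massart Weak Learner]\label{def:wkl}
Fix $\alpha,\gamma\in(0,1/2)$. An algorithm $\wkl$ is an \emph{$(\alpha,\gamma)$-weak learner} for
$\C$ if the following holds for every Massart distribution $D$ with target in $\C$ and noise rate
less than $1/2-\alpha$. Given $m_{\wkl}$ independent examples from $D$, with probability at least
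$2/3$ it returns $h:\X\to\{\pm1\}$ such that $\Pr_D[h(x)\ne y]\le 1/2-\gamma$.
\end{definition}

\begin{theorem}[Main Result]\label{thm:main}
Given examples from a Massart distribution $D$ with target in $\C$ and noise rate
$\eta\in(0,1/2)$, and black-box access to an $(\alpha,\gamma)$-weak learner $\wkl$ for $\C$, the
algorithm $\boost$ efficiently finds a classifier $H$ with
\[
\Pr_D[H(x)\ne y]\le\eta\Big(1+\frac{8\alpha}{1-2\alpha}\Big).
\]
For any fixed failure probability, it calls $\wkl$ at most $O(\log(1/\eta)/\gamma^2)$ times, and
the number of examples it draws is
\[
\frac{\mathrm{polylog}(1/(\eta\gamma))}{\eta\gamma^2}\,m_{\wkl}+\poly(1/\gamma,1/\eta).
\]
\end{theorem}

This is Theorem~1.3 of~\cite{DIKLST21}, with one factor of $\log(1/\eta)$ removed from the number
of calls. The error bound is the one that they abbreviate as $\eta(1+O(\alpha))$.
Theorem~\ref{thm:boost} gives the detailed statement, whose bounds are at least as good as those of
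their Improved Boosting Theorem~\cite[Section~4]{DIKLST21}. Their lower bound is a separate result
that we do not revisit.

\subsection{Overview of Techniques}

Fix a target error $\nu$ slightly above $\eta$. Each point $x$ carries two scores
$p(x,1),p(x,-1)\in(0,1)$. Both start near $0$, and hence so does the potential
\[
\Phi=\E_{(x,y)\sim D}\big[(1-\nu)\,p(x,-y)-\nu\,p(x,y)\big].
\]
If the two scores summed to $1$, then predicting each label with probability equal to its score
would have error exactly $\nu+\Phi$. Our goal is therefore to raise the sum of the scores to $1$
everywhere without raising $\Phi$.

\paragraph{Raising the Scores.}
In each round the weak hypothesis pushes the log-odds of one score up and those of the other down,
by the same amount to first order. We also add a small bonus to both scores. The pushes cancel in
the sum of the two log-odds, so the bonus makes this sum grow steadily. This happens at every
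point, whatever the weak learner returns. Once the sum of the log-odds is nonnegative, the scores
add up to at least $1$.

\paragraph{Paying for the Bonus.}
Since $\Phi$ is linear, its change is exactly the cost of the bonus minus a weighted correlation
between the weak hypothesis and the labels. The weights of $(x,y)$ and $(x,-y)$ in this correlation
are automatically within a factor $(1-\nu)/\nu$ of each other, so the reweighted distribution is
still Massart. There is even room to mix in examples with purely random labels. These contribute
no correlation, so the weak learner must earn all of its advantage on the genuine examples. This
amplifies the advantage to order $\gamma/\alpha$, which pays for the bonus.

\subsection{Comparison with Prior Work}

The closest work is~\cite{DIKLST21}. From it we take the problem, the parametrization, and the
observation that the weights of the two labels of a point must have bounded ratio. That paper
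enforces the ratio by withholding points, which creates the need for a correction step and for the
case analyses of the potential, the density and the final error. Here the ratio holds by
construction, and four short lemmas replace the thirteen used there.

We use none of those lemmas, and we note one step in them that we could not verify. In the arXiv
version, the label error lemma~\cite[Section~3.5]{DIKLST21} bounds the probability that an example
is both safe and misclassified, and then uses the result as a bound on the error \emph{conditioned}
on being safe. With the stopping density set to $\eta$, that argument appears to give only
$2\eta+O(\eps)$ in place of $\eta+\eps$. Our proof confirms the existence of a booster with the
stated guarantees.

Several of our ingredients are known. The slopes $1-\nu$ and $\nu$ in $\Phi$ are those of the
LeakyReLU loss used to learn noisy halfspaces~\cite{Byl94,DGT19,CKMY20}, and a good threshold is
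also found by averaging in~\cite{DGT19}. Reweighted forms of this loss give very simple learners
for Massart halfspaces with a margin~\cite{CKST24,DZ24}, although these work with a weight vector
and not with a black-box weak learner. Boosting by filtering, with rounds skipped when the filter
rarely accepts, is due to Freund~\cite{Fre95}. Random relabeling has been used for boosting under
random classification noise~\cite{KS05} and in the agnostic model~\cite{KK09,Fel10,BCHM20}.
Weights that mix the two possible labels appear in~\cite{BK13}. Without the bonus, our update of
each score is the first-order form of multiplicative weights with two experts~\cite{FS97}. What we
add is the pair of scores with a common bonus, and the resulting pointwise convergence argument.

\subsection{Organization}

Section~\ref{sec:prelims} collects notation and elementary facts. Section~\ref{sec:alg} contains
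the algorithm and its entire analysis.

\section{Preliminaries}\label{sec:prelims}

Logarithms are natural, and $\logit p=\log\frac{p}{1-p}$. For $h:\X\to\{\pm1\}$ we write
$\err_D(h)=\Pr_D[h(x)\ne y]$. The \emph{advantage} of $h$ on $D$ is
$1/2-\err_D(h)=\frac12\E_D[y\,h(x)]$. An arithmetic operation, a biased coin toss and an
evaluation of a weak hypothesis each take unit time. Section~\ref{ssec:final} treats bit
complexity.

\paragraph{Weak Learners.}
Every $(\alpha,\gamma)$-weak learner satisfies
\begin{equation}\label{eq:ga}
\gamma\le\alpha .
\end{equation}
Indeed, if each label is flipped with probability exactly $\eta_0<1/2-\alpha$, then no hypothesis
has error below $\eta_0$. Hence $\eta_0\le1/2-\gamma$ for every such $\eta_0$.

\paragraph{Tail Bounds.}
We need only two outside facts. By Hoeffding's inequality, the average of $n$ i.i.d.\ variables in
$[0,1]$ is more than $\xi$ from its mean with probability at most $2e^{-2n\xi^2}$. By the Chernoff
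bound, a binomial variable with mean $a$ is at most $a/2$ with probability at most $e^{-a/8}$.

\section{Boosting Algorithm}\label{sec:alg}

This section proves the following detailed form of Theorem~\ref{thm:main}. We take $\eps\le1$,
since otherwise any classifier will do.

\begin{theorem}[Boosting Theorem]\label{thm:boost}
Let $\wkl$ be an $(\alpha,\gamma)$-weak learner for $\C$, and let $D$ be Massart with target
$f\in\C$ and noise rate $\eta\in(0,1/2)$. Let $\delta\in(0,1/2]$, let
$\frac{8\eta\alpha}{1-2\alpha}\le\eps\le1$, and put $L=\log(16/\eps)$. With probability at least
$1-\delta$, the algorithm $\boost$
\begin{itemize}
\item runs for at most $T=O(\alpha^2L/\gamma^2)$ rounds and makes $O(T+\log(1/\delta))$ calls to
$\wkl$;
\item returns $H:\X\to\{\pm1\}$ with $\err_D(H)\le\eta+\eps$ and
$\Pr_D[H(x)\ne f(x)]\le\frac{\eta+\eps}{1-\eta}$;
\item draws at most
\[
M=O\Big(\frac{TL}{\eps}\Big(m_{\wkl}+\frac1{\gamma^2}\Big)\log\frac T\delta
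+\frac1{\eps^2}\log\frac1{\eps\delta}\Big)
\]
examples from $D$;
\item takes time $O(TM)$, apart from running $\wkl$ and testing each of its outputs on
$O(\log(T/\delta)/\gamma^2)$ examples.
\end{itemize}
\end{theorem}

\subsection{Definitions}

The parameters of the algorithm are
\[
\nu=\eta+\frac\eps2,\qquad b=1-2\nu,\qquad \beta=\frac{\gamma}{2\alpha},\qquad
\lambda=\frac\beta{16},\qquad T=\Big\lceil\frac{4L}{\lambda\beta}\Big\rceil,\qquad
\tau=\frac{\eps}{8T\lambda\beta}.
\]
By~\eqref{eq:ga} we have $\beta\le1/2$, so $T=O(\alpha^2L/\gamma^2)$ and $1/\tau=O(L/\eps)$.
If $\nu\ge1/2$ then no boosting is needed. The definitions and lemmas below assume $\nu<1/2$, that
is, $b>0$.

The state in round $t$ is a \emph{score function} $p_t:\X\times\{\pm1\}\to(0,1)$. From it we define
\begin{gather*}
v_t(x,y)=p_t(x,y)\big(1-p_t(x,y)\big),\qquad c_t(x)=\min\{v_t(x,1),v_t(x,-1)\},\\
\mu_t(x,y)=(1-\nu)\,v_t(x,-y)+\nu\,v_t(x,y).
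\end{gather*}
We start from $p_0\equiv\eps/16$. Given a hypothesis $h_t:\X\to\{-1,0,1\}$, the update is
\begin{equation}\label{eq:update}
p_{t+1}(x,y)=p_t(x,y)+\lambda\big(y\,h_t(x)\,v_t(x,y)+\beta\,c_t(x)\big).
\end{equation}

\begin{definition}[Filter]
One run of $\filt_t$ draws $(x,y)\sim D$ and then does exactly one of the following:
\begin{itemize}
\item with probability $2\alpha\,\mu_t(x,y)$, it outputs $(x,y)$;
\item with probability $(1-2\alpha)\,b\,c_t(x)$, it outputs $x$ with a uniformly random label;
\item with the remaining probability, it outputs nothing.
\end{itemize}
Let $d_t$ be the probability that there is an output, and let $D_t$ be the distribution of the
output given that there is one.
\end{definition}

\subsection{Description of the Algorithm}

The main loop applies~\eqref{eq:update} $T$ times. The last two lines round the scores to a
deterministic classifier.

\begin{algorithm}[H]
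\caption{$\boost$}
\begin{algorithmic}
\IF{$\nu\ge1/2$}
  \STATE $Q\equiv1/2$
\ELSE
  \FOR{$t=0,\dots,T-1$}
    \STATE $h_t\gets\gethyp_t$, and define $p_{t+1}$ by~\eqref{eq:update}
  \ENDFOR
  \STATE $Q(x)=\frac12\big(1+p_T(x,1)-p_T(x,-1)\big)$
\ENDIF
\STATE For $k=\lceil8/\eps\rceil$ and $j=1,\dots,k$, let $H_j(x)=1$ if $Q(x)\ge j/k$, and
$H_j(x)=-1$ otherwise
\RETURN the $H_j$ with the fewest mistakes on $\lceil128\log(6k/\delta)/\eps^2\rceil$ fresh
examples from $D$
\end{algorithmic}
\end{algorithm}

The routine $\gethyp_t$ is the usual repeat-and-test wrapper around $\wkl$. Put
$r=\lceil\log(9T/\delta)\rceil$ and $n=r\,m_{\wkl}+\lceil16r/\gamma^2\rceil$.
\begin{enumerate}
\item Run $\filt_t$ exactly $\lceil2n/\tau\rceil$ times. If there are fewer than $n$ outputs,
return the zero function.
\item Split the first $n$ outputs into $r$ training sets of size $m_{\wkl}$ and one test set. Run
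$\wkl$ on the training sets in turn, and return the first hypothesis whose advantage on the test
set is at least $3\gamma/4$. If there is none, return the zero function.
\end{enumerate}

\subsection{Convergence of the Scores}

Convergence is a deterministic fact about a single point. It involves neither $D$ nor the
guarantee of the weak learner.

\begin{lemma}[Score growth]\label{lem:growth}
For any $h_0,\dots,h_{T-1}$, all scores lie in $(0,1)$, and $p_T(x,1)+p_T(x,-1)\ge1$ for every $x$.
\end{lemma}

\begin{proof}
Fix $x$ and $t$, and assume inductively that the scores of round $t$ lie in $(0,1)$. The update
sends $p=p_t(x,y)$ to $p'=p+u_y\,p(1-p)$, where
\[
u_y=\lambda\Big(y\,h_t(x)+\beta\,\frac{c_t(x)}{v_t(x,y)}\Big).
\]
Both ratios $c_t(x)/v_t(x,\pm1)$ lie in $(0,1]$, and one of them equals $1$. Hence
$|u_y|\le2\lambda\le1/16$ and $u_1+u_{-1}\ge\lambda\beta$. Since $p'=p\,(1+u_y(1-p))$ and
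$1-p'=(1-p)(1-u_yp)$, we have $p'\in(0,1)$. Using $z-z^2\le\log(1+z)\le z$ for $|z|\le1/2$, we get
\[
\logit p'-\logit p=\log\big(1+u_y(1-p)\big)-\log(1-u_yp)\ge u_y-u_y^2 .
\]
So $\logit p_t(x,1)+\logit p_t(x,-1)$ grows by at least $\lambda\beta-8\lambda^2=\lambda\beta/2$
in each round. It starts above $-2L$, and is therefore nonnegative after $T$ rounds. Finally,
$\logit p+\logit q\ge0$ means $pq\ge(1-p)(1-q)$, that is, $p+q\ge1$.
\end{proof}

\subsection{Calls to the Weak Learner}

We first check that $\wkl$ may be run on $D_t$, and then translate its guarantee back to $D$.

\begin{lemma}[The filter preserves Massart noise]\label{lem:massart}
$D_t$ is Massart with target $f$ and noise rate less than $1/2-\alpha$.
\end{lemma}

\begin{proof}
Fix $x$, and write $\mu^\pm=\mu_t(x,\pm f(x))$ and $c=c_t(x)$. By the definition of $\mu_t$,
\begin{equation}\label{eq:key}
(1-\nu)\mu^+-\nu\mu^-=\big((1-\nu)^2-\nu^2\big)\,v_t(x,-f(x))\ge bc .
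\end{equation}
Given $x$, the filter outputs the labels $f(x)$ and $-f(x)$ with respective probabilities
\[
A=2\alpha(1-\eta(x))\mu^++\tfrac12(1-2\alpha)bc,\qquad
B=2\alpha\,\eta(x)\mu^-+\tfrac12(1-2\alpha)bc .
\]
We have $1-\eta(x)\ge1-\nu+\eps/2$. The assumption on $\eps$ gives
$\frac{1+2\alpha}{1-2\alpha}\,\eta(x)\le\eta+\frac{4\eta\alpha}{1-2\alpha}\le\nu$. Together
with~\eqref{eq:key}, these yield
\[
\frac{(\frac12-\alpha)(A+B)-B}{\alpha(1-2\alpha)}
=(1-\eta(x))\mu^+-\frac{1+2\alpha}{1-2\alpha}\,\eta(x)\mu^--bc\ \ge\ \frac\eps2\,\mu^+ .
\]
Also $\mu^+\ge\nu\max_yv_t(x,y)\ge\nu(A+B)$. So at every $x$, the flipping probability $B/(A+B)$ of
$D_t$ is at most $\frac12-\alpha-\frac12\alpha(1-2\alpha)\eps\nu$.
\end{proof}

\begin{lemma}[Weak hypotheses]\label{lem:weak}
With probability at least $1-2\delta/3$, the algorithm makes $O(T+\log(1/\delta))$ calls to $\wkl$,
and every round $t$ satisfies
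\begin{equation}\label{eq:edge}
\E_D[\mu_t(x,y)\,y\,h_t(x)]\ge\beta(d_t-\tau).
\end{equation}
\end{lemma}

\begin{proof}
Fix a round and condition on the earlier ones. Given which runs of the filter produce an output,
the outputs are i.i.d.\ from $D_t$. For the analysis, imagine that Step~2 runs $\wkl$ on all $r$
training sets, and call a hypothesis \emph{good} if its advantage on $D_t$ is at least $\gamma$.
There are three bad events.
\begin{itemize}
\item We have $d_t\ge\tau$ but fewer than $n$ outputs. By Chernoff, this has probability at most
$e^{-n/4}$.
\item Step~2 is reached and no hypothesis is good. By Lemma~\ref{lem:massart}, this has probability
at most $3^{-r}$.
\item Step~2 is reached and some test advantage is off by more than $\gamma/4$. By Hoeffding, this
has probability at most $2re^{-2r}$.
\end{itemize}
Each bound is at most $e^{-r}\le\delta/(9T)$, so with probability at least $1-\delta/3$ no round
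has a bad event. Suppose so. If Step~1 returns zero, then $d_t<\tau$ and~\eqref{eq:edge} holds.
Otherwise some hypothesis passes the test, and $h_t$ has advantage at least $\gamma/2$ on $D_t$.
Random labels contribute no correlation, so
\[
2\alpha\,\E_D[\mu_t(x,y)\,y\,h_t(x)]=d_t\,\E_{D_t}[y\,h_t(x)]\ge\gamma d_t ,
\]
which gives~\eqref{eq:edge}.

It remains to count the calls actually made. Each is good with probability at least $2/3$, given
the earlier ones. By Chernoff, the probability that $K=3T+\lceil12\log(3/\delta)\rceil$ calls are
made and at most $T$ of these are good is at most $e^{-K/12}\le\delta/3$. When no bad event occurs,
a good call ends its round, so at most $T$ calls are good. Hence fewer than $K$ calls are made,
outside an event of total probability at most $2\delta/3$.
\end{proof}

\subsection{Error Bound}

\begin{lemma}[Error of the randomized prediction]\label{lem:error}
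Suppose that~\eqref{eq:edge} holds in every round. Then the rule that predicts $1$ with probability
$Q(x)$, and $-1$ otherwise, has error at most $\nu+\eps/4$ on $D$.
\end{lemma}

\begin{proof}
Let $\phi_t(x,y)=(1-\nu)p_t(x,-y)-\nu p_t(x,y)$ and $\Phi(t)=\E_D[\phi_t(x,y)]$. Since
$\mu_t(x,y)\ge c_t(x)\ge b\,c_t(x)$, the filter has $d_t\ge b\,\E_D[c_t(x)]$.
By~\eqref{eq:update} and~\eqref{eq:edge},
\[
\Phi(t+1)-\Phi(t)=\lambda\Big(\beta b\,\E_D[c_t(x)]-\E_D[\mu_t(x,y)\,y\,h_t(x)]\Big)
\le\lambda\beta\tau .
\]
As $\Phi(0)\le\eps/16$, we get $\Phi(T)\le\eps/16+\eps/8<\eps/4$. On the example $(x,y)$, the rule
errs with probability
\[
\frac{1+p_T(x,-y)-p_T(x,y)}2=\nu+\phi_T(x,y)+\frac b2\big(1-p_T(x,1)-p_T(x,-1)\big).
\]
The last term is at most $0$ by Lemma~\ref{lem:growth}. Taking expectations finishes the proof.
\end{proof}

\subsection{Proof of the Boosting Theorem}

\begin{proof}[Proof of Theorem~\ref{thm:boost}]
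By Lemmas~\ref{lem:weak} and~\ref{lem:error}, with probability at least $1-2\delta/3$ the bound on
calls holds and the randomized rule given by $Q$ has error at most $\eta+3\eps/4$. This is also true
when $\nu\ge1/2$, since the rule then has error $1/2\le\nu$.

For each $x$, the fraction of indices $j$ with $H_j(x)=1$ is $\lfloor kQ(x)\rfloor/k$, which is
within $\eps/8$ of $Q(x)$. Averaging over $j$ shows that some $H_j$ has error at most
$\eta+7\eps/8$. By Hoeffding, with probability at least $1-\delta/3$ the last step estimates all
$k$ errors to within $\eps/16$, and then $\err_D(H)\le\eta+\eps$. The second error bound follows
from $\err_D(H)\ge(1-\eta)\Pr_D[H(x)\ne f(x)]$.

The algorithm draws at most $T\lceil2n/\tau\rceil+\lceil128\log(6k/\delta)/\eps^2\rceil$ examples,
which is the claimed $M$. The scores of an example are computed from~\eqref{eq:update} in time
$O(T)$. The $k$ final error counts are obtained together in linear time, by grouping the examples
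according to $\lfloor kQ(x)\rfloor$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We restate the bounds of Theorem~\ref{thm:boost} in terms of $\eta$ and $\gamma$. Every admissible
$\eps$ satisfies $\eps\ge8\eta\alpha\ge8\eta\gamma$, so $L\le\log(2/\alpha)+\log(1/\eta)$. Since
$\alpha\log^2(2/\alpha)$ is bounded and $\eta<1/2$, this gives $\alpha L^2=O(\log^2(1/\eta))$.
Therefore
\[
T=O\Big(\frac{\log(1/\eta)}{\gamma^2}\Big),\qquad
\frac{TL}\eps=O\Big(\frac{\alpha L^2}{\eta\gamma^2}\Big)
=O\Big(\frac{\log^2(1/\eta)}{\eta\gamma^2}\Big),
\]
and
\begin{equation}\label{eq:samples}
M=O\bigg(\frac{\log^2(1/\eta)}{\gamma^2}\,\log\frac1{\delta\eta\gamma}\,
\Big(\frac{m_{\wkl}}\eta+\frac1{\eta\gamma^2}+\frac1{\eta^2}\Big)\bigg).
\end{equation}
Now take $\eps=8\eta\alpha/(1-2\alpha)$.
\end{proof}

The right side of~\eqref{eq:samples} is the sample bound of~\cite[Section~4]{DIKLST21} with its
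$1/\eps^3$ term deleted. The time bound there is also the number of rounds times the number of
samples, and it likewise leaves out running and testing the weak learner.

\subsection{Final Hypothesis}\label{ssec:final}

The classifier $H$ is specified by the parameters, the list $h_0,\dots,h_{T-1}$ and one threshold.
To evaluate it at $x$, run~\eqref{eq:update} on the two scores of $x$.

The scores need only $O(T+L)$ bits. Let $\xi$ be the largest power of two that is at most
$2^{-T}\eps/16$, and round each score up to a multiple of $\xi$ after each update. Then
$1-p_{t+1}\ge\frac{15}{16}(1-p_t)-\xi$, so $1-p_t\ge2^{-t-1}$ by induction and the scores stay in
$(0,1)$. Rounding up can only increase the log-odds in Lemma~\ref{lem:growth}.
Lemmas~\ref{lem:massart} and~\ref{lem:weak} hold for arbitrary scores in $(0,1)$. In
Lemma~\ref{lem:error}, rounding adds at most $T\xi\le\eps/16$ to $\Phi(T)$, which therefore remains
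at most $\eps/4$.

\end{document}
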